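# Ontology-Mediated Querying on Databases of Bounded Width: Lower Bounds from Separators and Bonds

Claude

*Autonomous unpublished manuscript*

## Abstract

The known linear time algorithms for ontology-mediated querying on databases of bounded treewidth or cliquewidth are double exponential in the query. We determine how far this can be improved. Under the exponential time hypothesis (ETH), conjunctive queries with $\mathcal{ALC}$ ontologies need double exponential dependence on the query already on treewidth 1, if the time is to be polynomial in the data. This settles a case left open by Lutz, Sabellek, and Schulze. For every fixed treewidth $k$, we also identify the optimal base under the ETH: for queries with $n$ variables, the dependence is essentially $2^{\rho_k^n}$, where $\rho_k=k+\Theta(1/k)$ is a growth rate of minimal separators in graphs. Finally, under a non-uniform ETH, we characterize the classes of connected query graphs that admit single exponential algorithms. The criterion counts minimal separators for treewidth and bonds for cliquewidth.

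## 1 Introduction

An ontology-mediated query (OMQ) $Q=(\mathcal O,q)$ asks whether a query $q$ holds in every model of an ontology $\mathcal O$ and a database $\mathcal D$. For the description logics $\mathcal{ALC}$ and $\mathcal{ALCI}$, this is coNP-hard in data complexity. It becomes linear in the data when $\mathcal D$ is given with a decomposition of bounded treewidth or cliquewidth.

Lutz, Sabellek, and Schulze (2022) analyzed the remaining dependence on $Q$. For unions of conjunctive queries (UCQs) and width $k$, their algorithms take time $2^{|\mathcal O|\cdot k^{O(|q|\log|q|)}}\cdot|\mathcal D|$. They cover $\mathcal{ALCI}$ on bounded cliquewidth and the guarded two-variable fragment GF$_2$ on bounded treewidth. Under the ETH, they also prove a double exponential lower bound for $\mathcal{ALC}$ and conjunctive queries (CQs) on cliquewidth 3.

The extended version of their paper lists $\mathcal{ALC}$ with (U)CQs on bounded treewidth as open. This case inherits no double exponential lower bound from combined complexity, since evaluation is in ExpTime on arbitrary databases (Lutz 2008).

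Our aim is to find the true cost of the query and the features of the query that cause it. We first show that, under the ETH, time $2^{2^{o(|Q|)}}\cdot\mathrm{poly}(|\mathcal D|)$ is impossible for $\mathcal{ALC}$ and CQs on databases that have both treewidth 1 and cliquewidth 2 (Theorem 3).

We then determine the base of the double exponential for each fixed treewidth $k$ (Theorem 5). There is a graph-theoretic constant $\rho_k$ with
$$k+\tfrac1{6k}<\rho_k<k+\tfrac1k$$
such that, for queries with $n$ variables, time $2^{\mathrm{poly}(|Q|)\cdot\beta^n}\cdot\mathrm{poly}(|\mathcal D|)$ is achievable for all $\beta>\rho_k$ and, under the ETH, for no $\beta<\rho_k$. The threshold is the same for all languages from $\mathcal{ALC}$ with CQs to GF$_2$ with UCQs.

Behind this result are bounds for each connected query graph $G$. We define two polynomials, $\mathrm{sep}_G(k)$ and $\mathrm{bond}_G(k)$, which are weighted counts of the minimal separators and the minimal edge cuts of $G$. Up to factors polynomial in $|Q|$ and $k$, they are the exponents of our algorithms for treewidth and cliquewidth, respectively (Theorems 1 and 2).

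Conversely, *every* connected graph $G$ underlies OMQs that decide 3SAT with that many variables, up to a factor $O(n^3)$ (Theorem 4). The databases used have treewidth at most $k$ for UCQs, and treewidth at most $k+1$ or cliquewidth at most $k+3$ for CQs. Under a non-uniform ETH, this yields a complete classification of the single exponential classes of query graphs (Theorem 6). Figure 1 gives examples.

| Query graphs | Treewidth 1 | Bounded treewidth | Bounded cliquewidth |
|---|---|---|---|
| trees, cycles | single | single | single |
| cliques | single | single | double |
| $K_{2,n-2}$ | single | double | double |
| theta graphs | double | double | double |

*Figure 1: $\mathcal{ALC}$ with UCQs. "Single" means time $2^{\mathrm{poly}(|Q|)}\cdot|\mathcal D|$. "Double" means that the ETH excludes time $2^{\mathrm{poly}(|Q|)\cdot 2^{o(n)}}\cdot\mathrm{poly}(|\mathcal D|)$, in the last two columns for some fixed width.*

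**Related Work.** Closest in technique is the work of Cygan et al. (2017) on hitting the colorful copies of a *fixed* connected graph $H$. Unless $H$ is a path or a clique, they show that the optimal dependence on the treewidth $k$ is $2^{\Theta(k^\mu)}$ under the ETH. Here $\mu$ is the largest size of a minimal separator of $H$, that is, the degree of $\mathrm{sep}_H$. Their constants depend on $H$, whereas this dependence is our subject. We borrow their ideas of predicting matches at minimal separators and of addressing gadgets by tuples of central vertices.

Amarilli et al. (2017) compile CQs of bounded simplicial width into small two-way automata, and show that there is no such compilation for all CQs of treewidth 2. The query in Theorem 3 adapts the parallel paths with two placements used by Lutz (2007) and by Lutz, Sabellek, and Schulze (2022).

The constant $\rho_1$ is the growth rate of the maximum number of minimal separators in an $n$-vertex graph. It is at most the golden ratio (Fomin and Villanger 2012) and exceeds $3^{1/3}$ (Gaspers and Mackenzie 2018). Our estimates for $\rho_k$ are weighted variants of their arguments.

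## 2 Preliminaries

**Ontologies and Queries.** For $\mathcal{ALC}$ and $\mathcal{ALCI}$, see Baader et al. (2017). In GF$_2$ we allow unary and binary relation symbols, no constants, and equality only in guards. A *database* is a finite set of facts $A(c)$ and $r(c,c')$, where $c=c'$ is allowed. Constants are interpreted as themselves.

For a Boolean OMQ $Q=(\mathcal O,q)$, a *countermodel* is a model of $\mathcal O$ and $\mathcal D$ that falsifies $q$. We write $\mathcal D\models Q$ if there is none. OMQ languages are written as pairs such as $(\mathcal{ALC},\mathrm{CQ})$. A *match* of a CQ is a homomorphism from it. In sizes, every name counts as one symbol.

The *graph* of a CQ has the variables as vertices and joins distinct variables that share an atom. We write $n$ for the number of vertices of a graph, or for the largest number of variables in a CQ of $q$. Let $[k]=\{1,\dots,k\}$, where always $k\ge1$.

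**Treewidth and Cliquewidth.** The treewidth of a database is that of its Gaifman graph. A database has cliquewidth at most $k$ if it can be built by a *$k$-expression*. Such an expression uses labels from $[k]$ and four operations:

- introduce a labeled constant, with any facts about it alone;
- take a disjoint union;
- add $r(c,c')$ for all $c$ labeled $i$ and all $c'$ labeled $j\neq i$;
- change label $i$ to $j$.

Our algorithms receive a tree decomposition or an expression with $O(|\mathcal D|)$ nodes, and our reductions supply one.

**Separators and Bonds.** Let $G$ be a connected graph with vertex set $V$. For $C\subseteq V$, let $N(C)$ be the set of vertices outside $C$ with a neighbor in $C$, and let $\partial C=N(V\setminus C)$. Connectedness and components of a vertex set refer to the subgraph it induces.

A component $C$ of $G-S$ is *full* if $N(C)=S$. If there are at least two full components, then $S$ is a *minimal separator* and its full components are *blocks*. A set $C$ is a *side* if $C$ and $V\setminus C$ are both non-empty and connected. The edges leaving a side form a *bond*. Put
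$$\mathrm{sep}_G(k)=\sum_{S\text{ minimal separator}}k^{|S|},\qquad \mathrm{bond}_G(k)=\sum_{C\text{ side}}k^{|\partial C|}.$$
The complement of a block $C$ is a side with boundary $N(C)$. Hence $\mathrm{sep}_G(k)\le \mathrm{bond}_G(k)\le(k+1)^n$. For a UCQ $q$, we define $\mathrm{sep}_q$ and $\mathrm{bond}_q$ by summing over all components of the graphs of its CQs.

**Example 1.** For trees and cycles, both polynomials are $O(n^2k^2)$. A clique has $\mathrm{sep}_G(k)=0$ and $\mathrm{bond}_G(k)=(k+1)^n-k^n-1$. The graph $K_{2,n-2}$ with $n\geq4$ has $\mathrm{sep}_G(k)=k^2+k^{n-2}$. A *theta graph* joins two vertices by $\ell$ paths of length three. Choosing one inner vertex on each path shows that $\mathrm{sep}_G(1)\ge2^\ell$.

**Hypotheses.** The ETH implies that 3SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ (Impagliazzo, Paturi, and Zane 2001). By the *non-uniform ETH* we mean the following stronger statement: there is a $\delta>0$ such that, for all sufficiently large $\nu$, no circuit of size $2^{\delta\nu}$ decides 3SAT on $\nu$ variables. Clauses have exactly three literals, possibly repeated.

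## 3 Upper Bounds and Algorithms

Both of our algorithms search for a countermodel, after three standard simplifications.

First, we make $q$ Boolean by marking the answer variables and the candidate answer with fresh concept names. Second, we assume that the CQs in $q$ are connected and variable-disjoint. A countermodel must falsify one component of each CQ, and we can try all of the at most $2^{|q|}$ choices.

Third, we assume that $\mathcal O$ consists of

- *universal* sentences $\forall x\,\varphi(x)$ and $\forall x\forall y\,(r(x,y)\to\varphi(x,y))$, and
- *existential* sentences $\forall x\,(A(x)\to\exists y\,\varphi(x,y))$,

where $\varphi$ has no quantifiers and no equality (cf. Grädel 1999). This form is reached with a linear blowup by naming subformulas. For GF$_2$, one also tries all $2^{O(|\mathcal O|)}$ truth assignments to subsentences and witnesses the true existential ones by fresh isolated constants. For $\mathcal{ALCI}$ that step is unnecessary, and the two-variable universal sentences are inclusions $A\sqsubseteq\forall r.B$ with $r$ a possibly inverse role. We ignore symbols that do not occur in $Q$.

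**Claims.** Fix a family $\mathcal C$ of non-empty connected sets of variables that contains the variable set of each CQ in $q$. For $C\in\mathcal C$, let $q_C$ consist of the atoms with *some* variable in $C$. For any set $C$, let $q|_C$ consist of the atoms with *all* variables in $C$.

A *claim* over a set $X$ is a pair $(C,g)$ with $C\in\mathcal C$ and $g:N(C)\to X$. Its *width* is the size of the range of $g$. It is *true* in an interpretation if $g$ extends to a match of $q_C$. We write $(C,d)$ when $g$ has the constant value $d$. If $C$ is the variable set of a CQ, then $N(C)=\emptyset$ and the claim is a *goal*.

Claims are *derived* in an interpretation $\mathcal J$ by repeated use of one rule.

> **(R)** Let $\emptyset\ne Z\subseteq C\in\mathcal C$ be such that all components $C_i$ of $C\setminus Z$ are in $\mathcal C$. Let $g$ map $N(C)\cup Z$ into $\mathcal J$ so that all atoms of $q_C$ over these variables hold. From the claims $(C_i,g|_{N(C_i)})$, derive $(C,g|_{N(C)})$.

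The rule preserves truth in every interpretation that contains $\mathcal J$, since no atom links two different components $C_i$.

**Mosaics and Types.** A *$w$-mosaic* is a pair $(\mathcal J,F)$ such that

- $\mathcal J$ is a finite interpretation that satisfies the universal sentences;
- $F$ is a set of claims of width at most $w$ over the domain of $\mathcal J$, and contains no goal;
- every claim of width at most $w$ that is derivable from $F$ in $\mathcal J$ belongs to $F$.

Derivations may pass through claims of any width.

A *type* is a 1-mosaic with one element, up to renaming. The type of an element in a mosaic is obtained by restriction. The *viable* types form the largest set $\mathcal T$ with the following property. For each $\tau\in\mathcal T$ and each existential sentence $\forall x\,(A(x)\to\exists y\,\varphi)$ with $A$ true in $\tau$, there is a *witness*: a 1-mosaic with domain $\{d,e\}$, possibly with $d=e$, in which $\varphi(d,e)$ holds, $d$ has type $\tau$, and $e$ has a type in $\mathcal T$.

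We compute $\mathcal T$ in time $2^{O(|Q|+|\mathcal C|)}$ by repeatedly deleting types that lack a witness.

**Lemma 1.** *Let $\mathcal I$ be a countermodel, $X$ a finite non-empty set of its elements, and $w\ge1$. Then $\mathcal I|_X$, with the true claims over $X$ of width at most $w$, is a $w$-mosaic whose elements have viable types.*

*Proof.* Rule (R) preserves truth and no goal is true, so we obtain a mosaic. The types that arise in this way have witnesses because $\mathcal I\models\mathcal O$. ∎

Conversely, let $\mathcal I_0$ satisfy the universal sentences, and give each element $d$ a viable type $\tau_d$ whose interpretation is $\mathcal I_0|_{\{d\}}$. Attach to each $d$ the two-element witnesses that it needs, using fresh *children* $e$, and continue with these. We call the attached mosaics *links* and the limit a *completion* of $\mathcal I_0$. Every role edge of the completion lies in $\mathcal I_0$ or in a link, and these are induced subinterpretations. Thus a completion is a model of $\mathcal O$.

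### 3.1 GF$_2$ on Bounded Treewidth

**Theorem 1.** *Given a tree decomposition of $\mathcal D$ of width at most $k$, an OMQ $Q=(\mathcal O,q)$ from $(\mathrm{GF}_2,\mathrm{UCQ})$ can be evaluated in time $2^{O(|Q|k^2+n^2\,\mathrm{sep}_q(k))}\cdot|\mathcal D|$.*

Let $\mathcal C$ consist of the blocks and the variable sets of the CQs. After contracting edges of the decomposition, we may assume that adjacent bags share at most $k$ constants.

A *certificate* assigns to each bag a $k$-mosaic with that bag as its domain. The mosaic must contain the facts of $\mathcal D$ over the bag, and its elements must have viable types. Mosaics of adjacent bags must have the same facts and claims over their common elements.

**Lemma 2.** *A certificate exists if and only if $\mathcal D\not\models Q$.*

The proof, given in the appendix, shows that every match can be assembled from blocks alone.

For the running time, consider a block $C$ with $s=|N(C)|$. Over a bag, it has at most $\min\{(k+1)^s,(k+1)k^s\}$ claims of width at most $k$. This is at most $3nk^s$: use the first bound if $s\le k$ and the second otherwise. A minimal separator has at most $n$ full components. Hence there are $2^{O(|Q|k^2+n^2\mathrm{sep}_q(k))}$ candidate mosaics per bag, each of which can be tested in time $2^{O(|Q|k)}$. A bottom-up pass keeps the mosaics that agree with a surviving mosaic at every child. This proves Theorem 1.

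### 3.2 $\mathcal{ALCI}$ on Bounded Cliquewidth

**Theorem 2.** *Given a $k$-expression for $\mathcal D$, an OMQ $Q=(\mathcal O,q)$ from $(\mathcal{ALCI},\mathrm{UCQ})$ can be evaluated in time $2^{O(|Q|k+\mathrm{bond}_q(k))}\cdot|\mathcal D|$.*

Now let $\mathcal C$ consist of the sides and the variable sets of the CQs. The unions in the expression form a binary tree $T$ whose leaves are the constants. For a node $t$, let $W_t$ be the set of constants below it. Let $\Pi_t$ partition $W_t$ according to the labels just before the next union, or the final labels if $t$ is the root.

Constants that once share a label are treated alike from then on. Therefore each class at a child lies within a class at its parent. Also, for classes $K_1,K_2$ at two siblings, $\mathcal D$ contains $r(d_1,d_2)$ for all or for none of the pairs in $K_1\times K_2$.

For each side $C$, there are two kinds of *messages* at $t$.

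- A message $(C,f)^\uparrow$ has $f:\partial C\to\Pi_t$. It is *true* if some match $h$ of $q|_C$, defined on all of $C$, has $h(u)\in f(u)$ for all $u\in\partial C$.
- A message $(C,f)^\downarrow$ has $f:N(C)\to\Pi_t$. It is *true* if there is a match $h$ of $q|_C$, defined on all of $C$, such that every atom linking some $u\in C$ to some $v\in N(C)$ holds for $h(u)$ and *every* constant in $f(v)$.

There are at most $2\,\mathrm{bond}_q(k)$ messages at a node.

Let $t$ have children $t_1,t_2$. A *junction* at $t$ consists of

- a partition of the variable set $V$ of a CQ into sides $C_0,\dots,C_m$;
- directions $\delta(i)\in\{0,1,2\}$ such that adjacent parts have different directions;
- a class $f(u)\in\Pi_{t_{\delta(i)}}$ for each $u\in\partial C_i$ with $\delta(i)\ne0$.

For every atom $r(u,v)$ between parts of directions 1 and 2, in either order, we require that $\mathcal D$ contains all $r$-facts from $f(u)$ to $f(v)$.

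Let $f^+(u)$ be the class in $\Pi_t$ that contains $f(u)$. Below, $f$ and $f^+$ are restricted as needed. The junction has one *premise* for each $i\geq1$:
$$(C_i,f)^\uparrow\text{ at }t_{\delta(i)}\ \text{ if }\delta(i)\ne0,\qquad (C_i,f^+)^\downarrow\text{ at }t\ \text{ if }\delta(i)=0.$$
Its *conclusion* is
$$(V\setminus C_0,f)^\downarrow\text{ at }t_{\delta(0)}\ \text{ if }\delta(0)\ne0,\qquad (V\setminus C_0,f^+)^\uparrow\text{ at }t\ \text{ if }\delta(0)=0.$$

A *certificate* now gives each constant $d$ a viable type $\tau_d$ that contains the facts of $\mathcal D$ about $d$ alone. It also *accepts* a set of messages at each node. Three conditions must hold.

1. The union $\mathcal I_0$ of $\mathcal D$ and the interpretations of the $\tau_d$ satisfies the universal sentences.
2. At the leaf of $d$, for every side $C$:
   - if $(C,f)^\downarrow$ is accepted, then $(C,d)\in\tau_d$;
   - if mapping all of $\partial C$ to $d$ satisfies $q|_{\partial C}$ in $\tau_d$, and $(C',d)\in\tau_d$ for all components $C'$ of $C\setminus\partial C$, then $(C,f)^\uparrow$ is accepted.
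3. If all premises of a junction are accepted, then so is its conclusion.

**Lemma 3.** *A certificate exists if and only if $\mathcal D\not\models Q$.*

This is also proved in the appendix.

We search for a certificate bottom-up. A state at $t$ lists the accepted messages. For each class $K\in\Pi_t$, it also lists the concept names true at some member of $K$ and those true at all members. This suffices to check Condition 3 and the inclusions $A\sqsubseteq\forall r.B$ between sibling classes. There are $2^{O(|Q|k+\mathrm{bond}_q(k))}$ states and $2^{O(|Q|k)}$ junctions per node, which proves Theorem 2.

## 4 Lower Bounds

We begin with the open case, and then treat arbitrary query graphs.

**Theorem 3.** *Under the ETH, OMQs from $(\mathcal{ALC},\mathrm{CQ})$ cannot be evaluated in time $2^{2^{o(|Q|)}}\cdot\mathrm{poly}(|\mathcal D|)$. This holds with one role name and on databases that have both treewidth 1 and cliquewidth 2.*

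**Theorem 4.** *Let $G$ be a connected graph with $n$ vertices and let $k,\nu\ge1$. In each case below, there is a Boolean OMQ $Q$ of size $O(n^2)$, with a fixed $\mathcal{ALC}$ ontology, all of whose CQs have graph $G$. For every 3CNF $\varphi$ with $\nu$ variables, there is a database $\mathcal D_\varphi$ of the stated width such that $\varphi$ is satisfiable if and only if $\mathcal D_\varphi\not\models Q$.*

1. *If $\nu\le\mathrm{sep}_G(k)/n^3$: a union of three CQs, and treewidth at most $k$.*
2. *If $\nu\le\mathrm{sep}_G(k)/n^3$: one CQ, and treewidth at most $k+1$.*
3. *If $\nu\le\mathrm{bond}_G(k)/(2n^3)$: one CQ, and cliquewidth at most $k+3$.*

*Both $Q$ and $\mathcal D_\varphi$ are computable in polynomial time from $\varphi$ and an advice string of length $\mathrm{poly}(n,k,\nu)$ that depends only on $G$, $k$, and $\nu$.*

In all our reductions, the ontology makes each constant marked $\mathit{Cl}$ choose one of three disjuncts. A *selection model* is obtained by making these choices and adding to the database exactly the concept facts that they force. It is a model, and every model contains one. Hence $\mathcal D\not\models Q$ if and only if some selection model admits no match.

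### 4.1 Stars

*Proof of Theorem 3.* Let $\varphi$ have $m$ clauses and put $\ell=\lceil\log_2 3m\rceil$. Give each variable $z$ its own *code*, an $\ell$-element set $K_z\subseteq[2\ell]$. Describe the literals by the sets of concept names
$$\Lambda(z)=\{L\}\cup\{A_i\mid i\in K_z\},\qquad\Lambda(\neg z)=\{R\}\cup\{A_i\mid i\in[2\ell]\setminus K_z\}.$$
The ontology consists of $\mathit{Cl}\sqsubseteq T_1\sqcup T_2\sqcup T_3$ and the inclusions $T_j\sqcap X^j\sqsubseteq X$, for $j\in[3]$ and each name $X$ in these sets.

The database has a center $c_1$ with $A_i(c_1)$ for all $i$. For each clause, it has a constant $d$ with the facts $\mathit{Cl}(d)$, $r(d,d)$, $r(d,c_1)$, and $r(c_1,d)$. It also contains $X^j(d)$ whenever $X$ belongs to the description of the $j$-th literal of the clause. This is a star whose leaves are all joined to the center in the same way, so it has treewidth 1 and cliquewidth 2.

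The Boolean query is
$$L(x)\wedge R(y)\wedge\bigwedge_{i\in[2\ell]}\big(r(x,u_i)\wedge r(u_i,w_i)\wedge r(w_i,y)\wedge A_i(u_i)\wedge A_i(w_i)\big).$$
Every selection model has the following property.

> **(∗)** The map $x\mapsto d$, $y\mapsto d'$ extends to a match if and only if $d$ selects a positive literal $z$, $d'$ selects a negative literal $\neg z'$, and $K_z=K_{z'}$.

Indeed, the atoms $L(x)$ and $R(y)$ force the signs, and so $d\ne d'$. As $c_1$ has no loop, the possible images of $(u_i,w_i)$ are $(d,c_1)$ and $(c_1,d')$. The first works exactly if $i\in K_z$, and the second exactly if $i\notin K_{z'}$. All paths can thus be matched exactly if $K_{z'}\subseteq K_z$, which means that $K_{z'}=K_z$.

So a countermodel exists exactly if one can select a literal from each clause without selecting complementary literals, that is, if $\varphi$ is satisfiable. Since $|Q|=O(\log m)$, the stated running time would solve 3SAT in time $2^{o(m)}$. ∎

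### 4.2 Minimal Separators

Orient the edges of $G$ arbitrarily. Let $p_G$ consist of one atom $r_e(u,v)$ for each edge $e=(u,v)$, with distinct role names $r_e$.

A *channel system* consists of vertices $a,b$ and a set $\Gamma$ of pairs $(S,g)$, called *channels*, with $g:S\to[k]$. For each channel, $a$ and $b$ must lie in distinct full components $A_S$ and $B_S$ of $G-S$. Moreover, all the sets $A_S$ must have the same size. There are at most $n^3$ choices for $a$, $b$, and this size. Hence $G$ has a channel system with $|\Gamma|\ge\mathrm{sep}_G(k)/n^3$.

Take constants $c_1,\dots,c_k$, called *centers*. To *attach* a further constant $d$ along a channel $(S,g)$, define
$$\pi(v)=\begin{cases}d&\text{if }v\in A_S\cup B_S,\\ c_{g(v)}&\text{if }v\in S,\\ c_1&\text{otherwise,}\end{cases}$$
and add the fact $r_e(\pi(u),\pi(v))$ for every edge $e=(u,v)$.

**Lemma 4.** *Suppose that each constant is attached at most once and that all other $r_e$-facts involve only centers. Let $d\neq d'$ be attached along $(S,g),(S',g')\in\Gamma$, respectively. Then $p_G$ has a match with $a\mapsto d$ and $b\mapsto d'$ if and only if $(S,g)=(S',g')$.*

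*Proof.* If the channels are equal, take the map $\pi$ for $d$ and change it to $d'$ on $B_S$. This is a match because no edge joins $A_S$ and $B_S$.

Conversely, let $h$ be such a match. For each edge $e=(u,v)$, the only $r_e$-fact that can mention $d$ is $r_e(\pi(u),\pi(v))$. So if $h$ maps a vertex to $d$, then it agrees with $\pi$ on all neighbors of that vertex. Starting from $a$, we find that $h$ maps $A_S$ to $d$ and each $v\in S$ to $c_{g(v)}$. Starting from $b$, we find in the same way that it maps each $v\in S'$ to $c_{g'(v)}$.

Thus the connected set $A_S$ avoids $S'$, and therefore $A_S\subseteq A_{S'}$. The two sets have the same size, so they are equal. Taking neighborhoods gives $S=S'$, and then $g=g'$. ∎

*Proof of Theorem 4, Points 1 and 2.* The advice assigns distinct channels of one system to the $\nu$ variables.

For Point 1, make three copies $z^1,z^2,z^3$ of each variable $z$, all with the channel of $z$. Use copy $j$ in position $j$ of every clause. For each $z$, add the six clauses over $z^1,z^2,z^3$ that exclude the non-constant assignments. The result is equisatisfiable with $\varphi$.

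Take three disjoint copies of the role names $r_e$. For each clause, introduce a constant $d$ with $\mathit{Cl}(d)$. For $j\in[3]$, attach $d$ along the channel of the $j$-th variable of the clause, using copy $j$ of the role names. Add $L_j(d)$ if the $j$-th literal is positive and $R_j(d)$ otherwise. The bags $\{c_1,\dots,c_k,d\}$ show that the treewidth is at most $k$.

The ontology is $\{\mathit{Cl}\sqsubseteq T_1\sqcup T_2\sqcup T_3\}$. The $j$-th CQ is copy $j$ of $p_G$ together with $L_j(a)$, $T_j(a)$, $R_j(b)$, and $T_j(b)$. By Lemma 4, applied to copy $j$, it has a match in a selection model exactly if both $z^j$ and $\neg z^j$ are selected for some $z$. This proves Point 1.

For Point 2, use
$$\mathcal O_0=\Big\{\mathit{Cl}\sqsubseteq\bigsqcup_{j\in[3]}\forall s.(\neg P_j\sqcup T)\Big\},\qquad q_G=p_G\wedge L(a)\wedge T(a)\wedge R(b)\wedge T(b).$$
For the $j$-th literal of each clause, attach a new constant along the channel of its variable. Mark this constant with $P_j$, and with $L$ or $R$ according to the sign. Give each clause a $\mathit{Cl}$-constant with $s$-edges to its three literal constants.

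By Lemma 4, a match exists exactly if complementary literals are selected. Bags that consist of the centers, a $\mathit{Cl}$-constant, and one of its literal constants give treewidth at most $k+1$. ∎

### 4.3 Bonds

*Proof of Theorem 4, Point 3.* Consider the pairs $(A,f)$ where $A$ is a side and $f:\partial A\to[k]$. For some vertices $a,b$, at least $\mathrm{bond}_G(k)/n^3$ of these pairs have $a\in A$, $b\notin A$, and the same $|A|$. The advice assigns distinct such pairs to the $2\nu$ literals. Extend each $f$ to $A$ by the value 1. We use the OMQ $(\mathcal O_0,q_G)$ and two gadgets.

- A *sender* for $(A,f)$ has a constant $d_i$, of *index* $i$, for each $i$ in the range of $f$. Its facts are $L(d_{f(a)})$ and $r_e(d_{f(u)},d_{f(v)})$ for the edges $e=(u,v)$ inside $A$.
- A *receiver* for $(A,f)$ is a single constant $d$ with the facts $R(d)$ and $r_e(d,d)$ for the edges $e$ inside $V\setminus A$. For each edge $e$ between $u\in A$ and $v\notin A$, we also add all $r_e$-facts that have $d$ in the position of $v$ and a sender constant of index $f(u)$ in the position of $u$.

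For each clause, create senders for its three literals and a $\mathit{Cl}$-constant with $s$-edges to all their constants. Mark the $L$-constant of the $j$-th sender with $P_j$.

For each variable, create receivers for its two literals and a $\mathit{Cl}$-constant with $s$-edges to both. Mark one receiver with $P_1$ and the other with $P_2$ and $P_3$. A selection model thus marks with $T$, or *selects*, one sender per clause and one receiver per variable.

*Claim.* A selection model admits a match if and only if a selected sender and a selected receiver belong to the same pair.

For "if", map each $u\in A$ to $d_{f(u)}$ in the sender, and map $V\setminus A$ to the receiver.

For "only if", let $h$ be a match. Then $h(b)$ is a selected receiver $d$, say for $(A,f)$. Suppose that $h$ maps some vertex $v$ to a receiver $d'$ for $(A',f')$. As $v$ lies on an edge, and $d'$ occurs only in positions of vertices outside $A'$, we have $v\notin A'$. For an edge $e$ inside $V\setminus A'$, the only $r_e$-fact that mentions $d'$ is its loop. So $h$ maps the whole connected set $V\setminus A'$ to $d'$. This set contains $b$, and thus $d'=d$.

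Consequently, $h$ maps exactly $V\setminus A$ to receivers, namely to $d$. It maps $A$ to sender constants, and each $u\in\partial A$ to one of index $f(u)$.

Since $A$ is connected, $h(A)$ lies in a single sender, say for $(A'',f'')$. This sender is selected because of $T(a)$. Each $u\in A$ equals $a$ or lies on an edge inside $A$, which forces $u\in A''$ and $h(u)=d_{f''(u)}$. Equal sizes give $A=A''$, and then $f=f''$. This proves the claim.

Read the selected receivers as the false literals. By the claim, there is no match exactly if every clause selects a true literal.

It remains to give a $(k+3)$-expression.

1. Build each sender with the indices as labels. Its constants have distinct labels, so its facts can be added one by one.
2. For each clause, unite its three senders with the $\mathit{Cl}$-constant, labeled $k+1$, and add the $s$-edges. Then unite all clauses.
3. Treat the variables one at a time. Build the $\mathit{Cl}$-constant and the two receivers with labels $k+1,k+2,k+3$, and add their $s$-edges. Unite them with the rest, add the $r_e$-edges between the receivers and the labels in $[k]$, and relabel both receivers to $k+1$. ∎

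## 5 Optimal Running Times

We now combine the bounds. Let $M_k(n)$ be the maximum of $\mathrm{sep}_G(k)$ over all connected graphs with $n$ vertices, and put
$$\rho_k=\limsup_{n\to\infty}M_k(n)^{1/n}.$$

**Theorem 5.** *Fix $k\ge1$. Then $k+\frac1{6k}<\rho_k<k+\frac1k$, and the following hold on databases of treewidth at most $k$.*

1. *For every $\beta>\rho_k$, OMQs from $(\mathrm{GF}_2,\mathrm{UCQ})$ can be evaluated in time $2^{O(|Q|\cdot\beta^n)}\cdot|\mathcal D|$.*
2. *Under the ETH, there is no $\beta$ with $1\le\beta<\rho_k$ for which OMQs from $(\mathcal{ALC},\mathrm{CQ})$ can be evaluated in time $2^{\mathrm{poly}(|Q|)\cdot\beta^n}\cdot\mathrm{poly}(|\mathcal D|)$.*

Point 1 follows from Theorem 1, since $n^2\,\mathrm{sep}_q(k)=O(|q|\cdot\beta^n)$. As $k$ is fixed, a tree decomposition can be found in linear time (Bodlaender 1996).

For the other statements, we use that channel systems multiply. Take $\kappa$ copies of a graph with a channel system $\Gamma$, and identify all copies of $a$ and all copies of $b$. Choosing one channel in each copy and taking the union gives a channel system of size $|\Gamma|^\kappa$. We call this *gluing*.

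*Proof of the bounds on $\rho_k$.* Let $\alpha>k$ satisfy $\alpha^2=k\alpha+1$. Then $\alpha=k+1/\alpha<k+1/k$. Keep each vertex of $G$ independently with probability $\alpha^{-2}$, so that it is deleted with probability $k/\alpha$.

If $C$ is a smallest full component of a minimal separator $S$, then $2|C|+|S|\le n$. The probability that $C$ is a component of the remaining graph is therefore
$$\alpha^{-2|C|}(k/\alpha)^{|S|}\ge k^{|S|}\alpha^{-n}.$$
Distinct separators give distinct sets $C$, and there are never more than $n$ components. Taking expectations gives $\mathrm{sep}_G(k)\le n\alpha^n$, so $\rho_k\le\alpha$.

For the lower bound, let $\ell=3k^2$. Join $a$ to $u_1,\dots,u_\ell$, join $b$ to $w_1,\dots,w_\ell$, and join $u_i$ to $w_j$ whenever $i\ne j$. For each $i$, the sets $\{a,u_i\}$ and $\{b,w_i\}$ are the full components of the separator formed by all other vertices. This gives a system of $\ell k^{2\ell-2}$ channels. Gluing adds $2\ell$ vertices per copy, so
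$$\rho_k\ge(\ell k^{2\ell-2})^{1/(2\ell)}=k\cdot3^{1/(6k^2)}>k+\tfrac1{6k}.\qquad∎$$

Point 2 does not follow from Theorem 4, which needs either a union of CQs or one more unit of treewidth. To avoid both, we combine the star with the channels. Each clause constant receives a tuple of channels, and its selection determines which entry of the tuple the query ignores. We first rearrange the formula using a classical routing result.

**Lemma 5** (Beneš 1964). *For a finite set $\Gamma$, every permutation of $\Gamma^t$ is a composition of $2t-1$ permutations, each of which changes only one fixed coordinate. These can be found in time polynomial in $t$ and $|\Gamma|^t$.*

Indeed, by König's edge coloring theorem, a permutation of $X\times Y$ is a composition of three permutations that change only the $X$-, the $Y$-, and the $X$-coordinate, respectively. One takes $X=\Gamma$ and recurses on the middle permutation.

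*Proof of Theorem 5, Point 2.* We may assume that $\beta>1$. Fix $\beta'$ with $\beta<\beta'<\rho_k$, and fix $t$ so large that
$$\theta:=\log_{\beta'}\beta+\tfrac4t\log_2\beta<1.$$
By the definition of $\rho_k$, some connected graph with $n_0$ vertices has a channel system of size at least $(\beta')^{n_0}$. Fix such a graph and system.

Let $\varphi$ have $m$ clauses. Glue the least number of copies for which the resulting system $\Gamma$ has size $M\ge3$ with $M^t\ge5m$. Then $M^t=O(m)$, and the glued graph $G$ has at most $\log_{\beta'}M$ vertices.

*Step 1: the formula.* Call the elements of $\Gamma^t$ *points*. A *line of direction $j$* consists of $M$ points that agree outside coordinate $j$. Place the literal occurrences of $\varphi$ on distinct points so that those of each clause lie on a common line. This is possible because $\lfloor M/3\rfloor M^{t-1}\ge m$.

Let $\sigma$ be a permutation of the points that cycles through the occurrences of each variable. Write $\sigma=\sigma_{2t-1}\circ\dots\circ\sigma_1$ as in Lemma 5. For an occurrence $o$ at the point $p^0$, let $p^i=\sigma_i(p^{i-1})$, and introduce variables $z_{o,0},\dots,z_{o,2t-1}$. Assign $z_{o,0}$ to the line of its clause. For $i\geq1$, assign $z_{o,i}$ to the line through $p^{i-1}$ and $p^i$ in the direction of $\sigma_i$.

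The formula $\psi$ consists of the following clauses, each located at a point:

- the clauses of $\varphi$, written in the variables $z_{o,0}$, each at some point of its line;
- clauses for $z_{o,i}\leftrightarrow z_{o,i+1}$ at $p^i$, for $0\le i<2t-1$;
- clauses for $z_{o,2t-1}\leftrightarrow z_{o',0}$ at $p^{2t-1}$, where $o'$ is the occurrence at that point.

Then $\psi$ is equisatisfiable with $\varphi$. Every variable of a clause is assigned to a line through the point of that clause. For each $i$, the map $o\mapsto p^i$ is injective, so at most $2tM$ variables are assigned to any line.

Number the variables on each line. Give each variable a code, as in Section 4.1, that represents only its direction and its number. For this, $\ell=\lceil\log_2(2t^2M)\rceil$ suffices. Two variables are equal exactly if they have the same code and the same line.

*Step 2: the instance.* Build the star instance of Section 4.1 for $\psi$ with these codes. In doing so, add a concept name $W_j$ to $\Lambda(z)$ and $\Lambda(\neg z)$ whenever $z$ has direction $j$. Add the facts $W_j(c_1)$ for all $j\in[t]$.

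For each $j\in[t]$, extend the query by a copy of $p_G$ with fresh variables and role names. Let $a_j,b_j$ be its copies of $a,b$. Also add the atoms
$$r(x,a_j),\ r(x,a_j'),\ r(a_j,a_j'),\ W_j(a_j'),\qquad r(y,b_j),\ r(y,b_j'),\ r(b_j,b_j'),\ W_j(b_j').$$
Using the role names of copy $j$, attach the constant of each clause located at a point $p$ along the channel $p_j$, the $j$-th coordinate of $p$. Give $c_1$ a loop for all role names of these copies, but not for $r$. Apart from their loops, clause constants are adjacent only to centers, so the treewidth is at most $k$.

*Step 3: correctness.* Consider a selection model, and let $x\mapsto d$, where $d$ selects a literal of direction $j$. For every $i\in[t]$, we can map $(a_i,a_i')$ to $(d,c_1)$. The only other possible image of $a_i$ is $c_1$. This forces $a_i'\mapsto d$, which is possible exactly if $W_i(d)$ holds, that is, if $i=j$. The same applies to $y$ and $b_i$.

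Suppose that a match sends $x$ and $y$ to the constants $d$ and $d'$ of clauses located at $p$ and $p'$. By (∗), they select literals $z$ and $\neg z'$ with the same code, and hence with the same direction $j$. For $i\ne j$ we have $a_i\mapsto d$ and $b_i\mapsto d'$, so Lemma 4 gives $p_i=p_i'$. Thus $z$ and $z'$ have the same line, and $z=z'$.

Conversely, suppose that $d$ and $d'$ select $z$ and $\neg z$, of direction $j$. Their points agree outside coordinate $j$. Match the star query by (∗), match the copies $i\ne j$ by Lemma 4, and map all of copy $j$ to $c_1$.

Hence a countermodel exists exactly if $\psi$ is satisfiable.

*Step 4: size.* We have $|Q|=O(\log m)$, and the number of variables is
$$n\le 2+4\ell+t(\log_{\beta'}M+2)\le\log_{\beta'}m+\tfrac4t\log_2m+O(1).$$
Therefore $\beta^n=O(m^\theta)$. The assumed algorithm would solve 3SAT in time $2^{o(m)}$. ∎

We finish with the classification. Call evaluation *single exponential* if it is possible in time $2^{\mathrm{poly}(|Q|)}\cdot\mathrm{poly}(|\mathcal D|)$. Restricting it to a class $\mathcal G$ of graphs means that every CQ must have its graph in $\mathcal G$. The ontology and the concept and role names in the query remain arbitrary.

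**Theorem 6.** *Assume the non-uniform ETH, and restrict evaluation to any class $\mathcal G$ of connected graphs.*

1. *For each $k$, evaluation in $(\mathcal{ALC},\mathrm{UCQ})$ is single exponential on treewidth at most $k$ if and only if $\mathrm{sep}_G(k)\le\mathrm{poly}(n)$ on $\mathcal G$.*
2. *Evaluation in $(\mathcal{ALC},\mathrm{CQ})$ is single exponential on every fixed treewidth if and only if $\mathrm{sep}_G(2)\le\mathrm{poly}(n)$ on $\mathcal G$.*
3. *Evaluation in $(\mathcal{ALC},\mathrm{CQ})$ is single exponential on every fixed cliquewidth if and only if $\mathrm{bond}_G(2)\le\mathrm{poly}(n)$ on $\mathcal G$.*

*The "if" directions need no hypothesis. They extend to $(\mathrm{GF}_2,\mathrm{UCQ})$ in Points 1 and 2, and to $(\mathcal{ALCI},\mathrm{UCQ})$ in Point 3.*

*Proof.* For $k\ge2$ we have $\sum_i k^{x_i}\le(\sum_i2^{x_i})^{\log_2k}$. A polynomial bound at 2 thus gives one at every fixed $k$. The "if" directions now follow from Theorems 1 and 2.

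For "only if" in Point 1, suppose that an algorithm runs in time $O(2^{|Q|^c}|\mathcal D|^c)$ while $\mathrm{sep}_G(k)$ is not polynomially bounded on $\mathcal G$. Then $\mathcal G$ contains arbitrarily large graphs with $\nu:=\lfloor\mathrm{sep}_G(k)/n^3\rfloor\ge n^{4c}$. Apply Theorem 4 and hard-wire the advice. Since $|Q|=O(n^2)$, we obtain circuits of size $2^{O(\sqrt\nu)}$ for 3SAT on $\nu$ variables, for infinitely many $\nu$. This contradicts the hypothesis.

Points 2 and 3 follow in the same way from the corresponding points of Theorem 4 with $k=2$. ∎

For the "double" entries of Figure 1, the ordinary ETH suffices. By Example 1, a graph with $n=O(\log\nu)$ vertices is enough in these cases. The advice can then be found in polynomial time by exhaustive search.

## 6 Conclusion

Under the ETH, the double exponential dependence on the query cannot be avoided for $\mathcal{ALC}$ on any treewidth $k\geq1$, and its optimal base is $\rho_k$. Finding the numerical value of this base is now a problem of extremal graph theory.

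For cliquewidth, a gap remains. When $k\ge4$, Theorem 2 and Theorem 4 applied to cliques place the optimal base between $k-2$ and $k+1$ under the ETH. We do not know its exact value.

Theorem 6 classifies query graphs, and an individual query may be easier than its graph suggests. The reductions for arbitrary graphs use one role name per query edge, and all our databases have self-loops. We leave open how the classification changes for a fixed signature or for databases without loops.

## A Proofs for Section 3

### A.1 GF$_2$ on Bounded Treewidth

The chordal graphs are the intersection graphs of subtrees of a tree (Gavril 1974), and finitely many pairwise intersecting subtrees have a common node. This has the following consequence.

> **(H)** If $C$ is non-empty and connected in a chordal graph $H$, and $N_H(C)$ is a clique, then some vertex of $C$ is adjacent to all of $N_H(C)$.

To see this, apply the common node property to the subtrees of the vertices in $N_H(C)$ and the union of the subtrees of the vertices in $C$.

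A *minimal triangulation* of $G$ is an edge-minimal chordal supergraph on the same vertices. The next lemma belongs to the known theory of these (Parra and Scheffler 1997; Bouchitté and Todinca 2001). We include a proof of the form we need.

**Lemma 6.** *Let $H$ be a minimal triangulation of a connected graph $G$. Let $C\ne\emptyset$ be connected in $G$, with $N(C)$ a clique of $H$. Then there is a non-empty $Z\subseteq C$ such that $N(C)\cup Z$ is a clique of $H$ and all components of $C\setminus Z$ in $G$ are blocks.*

*Proof.* Let $S$ be any clique of $H$. Form the union of $H[S]$ and the graphs $H[K\cup N(K)]$, where $K$ ranges over the components of $G-S$. This graph contains $G$. It is chordal, being glued from chordal graphs along cliques. By minimality, it equals $H$. Hence $G-S$ and $H-S$ have the same components, with the same neighborhoods.

Apply this to $S=N(C)$. By (H), some $v\in C$ is adjacent in $H$ to all of $N(C)$. Extend $N(C)\cup\{v\}$ to a maximal clique $\Omega$ of $H$. Then $\Omega\subseteq C\cup N(C)$, and we put $Z=\Omega\cap C$.

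A component $C'$ of $C\setminus Z$ is a component of $G-\Omega$. Let $S'=N(C')\subseteq\Omega$. By (H) and the maximality of $\Omega$, we have $S'\ne\Omega$. The component of $H-S'$ that contains $\Omega\setminus S'$ differs from $C'$. It is full in $H$, and therefore also in $G$. So $C'$ is a block. ∎

*Proof of Lemma 2.* A countermodel yields a certificate by Lemma 1.

Conversely, take a certificate and let $\mathcal I_0$ be the union of its interpretations. Since adjacent mosaics agree, each of these interpretations is induced in $\mathcal I_0$, and each constant has a single type. Thus $\mathcal I_0$ satisfies the universal sentences, and a completion $\mathcal I$ is a model of $\mathcal O$ and $\mathcal D$.

Extend the tree decomposition to $\mathcal I$ by making every link a bag. The link from $d$ to a child is placed next to an original bag that contains $d$ if $d$ is a constant, and next to the link that created $d$ otherwise.

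Adjacent bags share at most $k$ elements, and only one if either is a link. So a claim over their common elements that is derivable in one mosaic belongs to both. Following paths in the tree, we see that a claim derivable at one bag is derivable at every bag that contains its range.

Suppose that $h$ is a match in $\mathcal I$ of a CQ of $q$, with graph $G$ and variable set $V$. Join two variables when their images lie in a common bag. The resulting graph is chordal and contains $G$, and $h$ maps each of its cliques into a bag. Let $H$ be a minimal triangulation of $G$ contained in it.

Let $C$ be either $V$ or a block such that $N(C)$ is a clique of $H$. We show by induction on $|C|$ that $(C,h|_{N(C)})$ is derivable at some bag. Take $Z$ from Lemma 6 and a bag that contains $h(N(C)\cup Z)$. The components of $C\setminus Z$ are smaller blocks whose neighborhoods lie in the clique $N(C)\cup Z$. By induction and the observation above, their claims are derivable at this bag. Hence (R) applies.

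For $C=V$, we have derived a goal in a mosaic, which is impossible. So $\mathcal I$ is a countermodel. ∎

### A.2 $\mathcal{ALCI}$ on Bounded Cliquewidth

We use the following observation.

> **(S)** If $C$ is a side and $\emptyset\ne Z\subseteq\partial C$, then every component of $C\setminus Z$ is a side.

Indeed, $(V\setminus C)\cup Z$ is connected, and every component of $C\setminus Z$ has a neighbor in $Z$.

*Proof of Lemma 3.* Given a countermodel, take the types from Lemma 1 and accept exactly the true messages. Condition 1 holds because deleting role edges preserves inclusions $A\sqsubseteq\forall r.B$. Condition 2 is immediate from the definitions of truth.

For Condition 3, unite the matches that witness the premises into a map $h$ on $V\setminus C_0$. Consider an atom between $u\in C_i$ and $v\in C_j$, where $i\ge1$, $j\ne i$, and $\delta(j)\ne0$. It holds for $h(u)$ and every constant in $f(v)$. If $\delta(i)\ne0$, this follows from $h(u)\in f(u)$ and the definition of a junction. If $\delta(i)=0$, it follows from the premise for $C_i$, since $f(v)\subseteq f^+(v)$.

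Of two adjacent parts, at least one has a non-zero direction. Moreover, $h(v)\in f(v)$ whenever $j\geq1$. So $h$ is a match of $q|_{V\setminus C_0}$. If $\delta(0)\neq0$, the case $j=0$ above shows that $h$ witnesses the conclusion. If $\delta(0)=0$, it does so because $h(u)\in f(u)\subseteq f^+(u)$ for all $u\in N(C_0)$.

Conversely, take a certificate and a completion $\mathcal I$ of $\mathcal I_0$. This is a model of $\mathcal O$ and $\mathcal D$ in which every element $d$ has a type $\tau_d$. Suppose that $h$ is a match in $\mathcal I$ of a CQ of $q$ with variable set $V$. We prove two statements for all sides $C$, by induction on $|C|$.

**(a)** Let $t$ be a node, and let $h$ map $\partial C\cup N(C)$ to constants. Write $f(u)$ for the class in $\Pi_t$ that contains $h(u)$, where it exists. If $W_t$ contains $h(\partial C)$ and avoids $h(N(C))$, then $(C,f)^\uparrow$ is accepted at $t$. If $W_t$ contains $h(N(C))$ and avoids $h(\partial C)$, then $(C,f)^\downarrow$ is accepted at $t$.

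**(b)** If $h(N(C))=\{d\}$, then $(C,d)\in\tau_d$.

*Proof of (a).* In both cases, $t$ is not the root. The edge above $t$ splits $T$ into two parts. Let $T'$ be the part that contains the leaves $h(\partial C)$, and let $t^*$ be the endpoint of the edge in $T'$. We use a secondary induction on the number of nodes of $T'$.

If $t^*$ is a leaf of $T$, then $t^*=t$ and $h(\partial C)=\{d\}$ for its constant $d$. By (S), statement (b) applies to the components of $C\setminus\partial C$. Condition 2 then gives (a).

Otherwise, divide $\mathcal I$ into three *regions*. Regions 1 and 2 consist of the constants below the first and second child of $t^*$, together with their descendants in the completion. Region 0 is the rest. Every role edge between different regions joins two constants and is a fact of $\mathcal D$.

Start with the partition of $V$ into $C_0=V\setminus C$ and $C$. We refine it while maintaining two properties: all parts are sides, and $h$ maps the ends of every edge between parts to different regions.

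Suppose that a part $C'$ has $u_1,u_2\in\partial C'$ with images in different regions. Consider the edges inside $C'$ whose ends are mapped to different regions. They separate $u_1$ from $u_2$ within $C'$. A minimal subset that still does so splits $C'$ into exactly two connected sets, one containing $u_1$ and the other $u_2$. Both sets are adjacent to the connected set $V\setminus C'$, so both are sides. Replace $C'$ by these two sets.

The part $C_0$ is never split, since $h(N(C))$ lies in one region. When the process stops, we have parts $C_0,\dots,C_m$ such that each $h(\partial C_i)$ lies in a single region $\delta(i)$. Together with the classes of the images under $h$, this is a junction at $t^*$. Here we use that one $r$-fact between sibling classes implies all of them.

The conclusion of this junction is the required message. Each premise is an instance of (a) for a part $C_i$ and the tree edge that leaves $t^*$ in direction $\delta(i)$. If $m\ge2$, these parts are smaller than $C$. If $m=1$, then $C_1=C$ and $\delta(1)\ne\delta(0)$, so the relevant part of $T$ is smaller than $T'$. In both cases the premises are accepted, and Condition 3 gives (a).

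*Proof of (b).* Divide the elements other than $d$ into *branches*. There is one for each child of $d$ with its descendants, and one for all remaining elements. No role edge joins different branches. We distinguish three cases.

*Case 1: $h(u)=d$ for some $u\in\partial C$.* Put $Z=\{u\}$. By (S), the components of $C\setminus Z$ are sides, and $h$ maps their neighborhoods to $d$. Apply the induction hypothesis and then (R) in $\tau_d$.

*Case 2: some $u_1,u_2\in\partial C$ are mapped to different branches.* Then $C\cap h^{-1}(d)$ separates $u_1$ from $u_2$ within $C$. Let $Z$ be a minimal subset that does so. It is non-empty because $C$ is connected.

The components of $C\setminus Z$ that contain $u_1$ and $u_2$ are each adjacent to $V\setminus C$ and to every vertex of $Z$. Every other component has a neighbor in $Z$. The complement of any component contains one of the first two, and is therefore connected. So all components are sides, and we conclude as in Case 1.

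*Case 3: $h(\partial C)$ lies in a single branch.* Its elements are neighbors of $d$, which leaves two possibilities.

If $d$ and all these elements are constants, apply (a) to $C$ at the leaf of $d$, and then Condition 2.

Otherwise, $h(\partial C)=\{e\}$ for a link with domain $\{d,e\}$. By (S) and induction, $(C',e)\in\tau_e$ for all components $C'$ of $C\setminus\partial C$. Rule (R) with $Z=\partial C$ derives $(C,d)$ in the link. This claim has width 1, so it belongs to $\tau_d$.

This completes the induction. Finally, take any $v\in V$ and let $d=h(v)$. Every component of $V\setminus\{v\}$ is a side with neighborhood $\{v\}$. By (b) and rule (R) with $Z=\{v\}$, a goal is derivable in $\tau_d$. This is impossible, so $\mathcal I$ is a countermodel. ∎
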